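# ON THE RESIDENCE TIME FOR HYPERSTABILITY OF SWITCHED SYSTEMS UNDER PASSIVE LINEAR CONTROLLERS OF GIVEN ORDER

Claude

*Autonomous unpublished manuscript*

**Abstract**. A single-input single-output plant switches among finitely many minimal strictly positive real parameterizations. We study the least residence time that keeps it stable under all passive linear controllers with $m$ states, whatever their coefficients. 1) If the controller may switch when the plant does, keeping its storage function, this time has exact order $m^2$ when one switch of the plant can create energy, and is $O(m)$ otherwise. 2) If the controller is fixed and all the plant feedthroughs are positive, it is $O(m)$, and this order is attained on an open set of plants. 3) If the controller is fixed and only the positive actuator and sensor gains of a strictly proper plant are switched, it is zero, of order $m$, or of order $m^2$, according to an explicit test.

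## 1. Introduction

Hyperstability certifies a feedback loop without knowledge of the components of its controller, [2]. De la Sen, Ibeas and Alonso-Quesada, [1], proposed to carry this guarantee over to switched plants by means of a minimum residence time. In their scheme the controller may also change, but only when the plant does. For one linear controller with Hurwitz closed loops, a stabilizing residence time always exists, [3]. The usual estimate of it is inversely proportional to the closed-loop decay rate, and that rate can be arbitrarily small even for passive controllers of order one. One may instead ask the switched plant itself to be dissipative. Passivity and gain conditions of this kind are studied in [4-8]. The closest work is Hespanha's, [4]. It relates the gain under slow switching to a separation between the extremal Riccati solutions of different parameterizations, so slow switching alone need not preserve their dissipativity.

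This leaves a question that we have not seen considered. *If no residence time makes the plant hyperstable, is there still one that serves every passive linear controller with $m$ states, and how does it grow with $m$?* In circuit terms, the number of inductors and capacitors is known and their values are not. The family of controllers is not compact, and their order is the only information available.

This paper shows that such a time always exists for fixed controllers and for the switching scheme of [1], provided that the parameterizations are minimal and strictly positive real and the controller keeps its storage function. A number $\rho$, defined in (4), exceeds one exactly when a single switch can create energy. For the scheme of [1], the growth is quadratic if and only if $\rho>1$. In that case, a controller that switches at instants of its own defeats every residence time with a single state. For fixed controllers, we prove a linear bound when the feedthroughs are positive, or when they vanish and the high-frequency gains agree. Different high-frequency gains can force quadratic growth even for fixed controllers. We classify the strictly proper plants with switched positive gains, but not all plants under fixed controllers. At $\rho=1$ we give only an upper bound.

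The upper bounds use inequalities for exponential sums due to Turán, Kós, and Borwein and Erdélyi, [9-11]. Related inequalities were used in [12] to discretize switched systems. The lower bounds use lossless controllers, familiar as worst cases for time-invariant plants, [13], and perturbation arguments from the theory of parametric resonance, [14].

## 2. The closed-loop system

Consider the single-input single-output system

$$\dot x=A_\sigma x+b_\sigma u,\qquad y=c_\sigma^Tx+d_\sigma u, \tag{1}$$

$$\dot z=F_{\sigma_0}z+g_{\sigma_0}y,\qquad u=-h_{\sigma_0}^Tz-\kappa_{\sigma_0}y, \tag{2}$$

with continuous states $x(t)\in\mathbf R^n$ and $z(t)\in\mathbf R^m$, where:

1) The law $\sigma$ takes values in $\{1,\dots,p\}$, $p\ge2$. Its switching instants form a finite or infinite set $STI=\{0=t_0<t_1<\cdots\}$. It has *residence time* $T$ if $t_{k+1}-t_k\ge T$ for all $k$.

2) Each $(A_i,b_i,c_i,d_i)$ is minimal and its transfer function $G_i$ is strictly positive real, that is, $G_i(s-\varepsilon)$ is positive real for some $\varepsilon>0$. The Kalman-Yakubovich-Popov lemma, [15, Lemma 6.3], gives positive definite forms $V_i(x)=\frac12x^TP_ix$ and constants $\alpha>0$, $\mu\ge1$ with

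$$D_i(x,u):=u(c_i^Tx+d_iu)-x^TP_i(A_ix+b_iu)\ge\alpha V_i(x),\qquad V_j\le\mu V_i . \tag{3}$$

Thus $\dot V_i=uy-D_i$ in parameterization $i$. Since $D_i(0,u)=d_iu^2$, the form $D_i$ is positive definite in $(x,u)$ when $d_i>0$.

3) In parameterization $i$, the *required supply* $V_i^+(x)$ is the infimum of $\int uy$ over finite motions from $0$ to $x$. The *available storage* $V_i^-(x)$ is the supremum of $-\int uy$ over finite motions starting at $x$. By [16], these are quadratic forms with $\dot V_i^\pm\le uy$ and $0\le V_i^-\le V_i\le V_i^+$. Define

$$\rho:=\max_{i\ne j}\ \max_{x\ne0}\ \frac{V_j^-(x)}{V_i^+(x)} . \tag{4}$$

So $\rho>1$ means that some state returns more energy after a switch than was needed to reach it before the switch.

4) A *passive controller of order $m$* consists of finitely many quadruples $(F,g,h,\kappa)$ and a piecewise constant law $\sigma_0$ with switching set $STI_0$. Each quadruple satisfies

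$$z^T(Fz+gy)\le y(h^Tz+\kappa y)\quad\text{for all } z,y. \tag{5}$$

No bound is placed on the coefficients. Since $\kappa\ge0$ and $d_i\ge0$, the loop is well posed. Integrating (5) gives Popov's inequality $\int_0^tuy\le\gamma$ with $\gamma=\frac12|z(0)|^2$. Every proper positive real function of degree at most $m$ has a realization satisfying (5), [16].

5) The controller is *fixed* if $\sigma_0$ is constant, *synchronous* if $STI_0\subseteq STI$ as in [1], and *free* if $\sigma_0$ is unrestricted.

6) A time $T>0$ is *admissible* for one of these classes and an order $m$ if there is a constant $\Gamma$ such that

$$|x(t)|^2+|z(t)|^2+\int_0^t|x|^2\le\Gamma\big(|x(0)|^2+|z(0)|^2\big),\qquad t\ge0, \tag{6}$$

for all controllers of that class and order, all laws with residence time $T$, and all initial states. Then $\dot x$ is bounded along each solution, so $x(t)\to0$ by Barbalat's lemma. This is asymptotic hyperstability relative to the class. The infima of the admissible times are denoted by

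$$T_{\rm fix}(m)\le T_{\rm syn}(m)\le T_{\rm free}(m).$$

They are nondecreasing in $m$, because idle states can be added to a controller.

Note that a periodic loop (1)-(2) with a Floquet multiplier of modulus greater than one violates (6). The plant state is then itself unbounded along some solution: a growing Floquet solution cannot have $x\equiv0$, since (5) would make $|z|$ nonincreasing. We say that such a controller *destabilizes* the plant.

Below, $N=n+m$, $\mathbf i=\sqrt{-1}$ and $\hat f(\omega)=\int e^{-\mathbf i\omega t}f(t)\,dt$. The letter $C$ denotes positive constants independent of the controller, its order and the residence time. We write $f(m)\asymp g(m)$ if $C^{-1}g\le f\le Cg$ for all large $m$.

## 3. Energy exchange between the feed-forward loop and the controller

This section contains the auxiliary results. The first is known. It limits how sharply a motion with $N$ states can concentrate at one instant.

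**Lemma 1** (*concentration of exponential sums*). Let $f(t)=Be^{At}\zeta$, where $A$ is an $N\times N$ matrix with spectrum in the closed left half-plane. Then the following properties hold for every $T>0$:

**(i)** $|f(0)|^2\le 4N^2T^{-1}\int_{-T}^0|f|^2$.

**(ii)** $|f(0)|^2\le 2NT^{-1}\int_{-T}^T|f|^2$.

**(iii)** $|f(0)|^2\le 16N(6e)^{2N}T^{-1}\int_{-T/2}^{-T/8}|f|^2$.

**Proof**: By continuity we may take $A$ diagonalizable, and it suffices to treat one component. Then $g(t)=f(-t)$ is a sum of $N$ exponentials whose exponents have nonnegative real parts. Property (i) is a rescaling of Kós's inequality $|g(0)|\le2N\|g\|_{L^2(0,1)}$, [9], [11, Section 1]. Property (ii) holds for arbitrary complex exponents, [10], [11, Theorem 7.1]. Turán's inequality, [11, Lemma 12.1], states that

$$|g(0)|\le\big(2e(a+b)/b\big)^N\max_{[a,a+b]}|g|,\qquad a,b>0 .$$

Take $a=T/4$, $b=T/8$, and bound the maximum by (ii) on windows of radius $T/8$. This gives (iii). □

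In the next two lemmas, a *periodic plant* is a linear single-input single-output system with piecewise constant $L$-periodic coefficients and no Floquet multiplier equal to one. Each $L$-periodic input $u$ then has a unique $L$-periodic state response, whose output is denoted by $\mathcal Gu$. Integrals are taken over a fixed period $[t_*,t_*+L]$.

**Lemma 2** (*weak coupling*). Connect a periodic plant to

$$\dot z=F_\eta(t)z+\sqrt\eta\,h(t)y,\qquad u=-\sqrt\eta\,h(t)^Tz, \tag{7}$$

where $F_\eta,h$ are piecewise constant and $L$-periodic in $t$, and $F_\eta$ is skew-symmetric and analytic in $\eta$ near $0$. Let $Z_\eta(t)$ be the transition matrix of $F_\eta$ from $t_*$, and assume that $Z_\eta(t_*+L)=I+\eta S+O(\eta^2)$. Define

$$u_\zeta=-h^TZ_0\zeta,\qquad M\zeta=\int Z_0^Th\,\mathcal Gu_\zeta\,dt,\qquad\text{so that}\quad \zeta^TM\zeta=-\int u_\zeta\,\mathcal Gu_\zeta\,dt .$$

If $M+S$ has a positive eigenvalue, the loop has a Floquet multiplier of modulus greater than one for all small $\eta>0$.

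**Proof**: Put $x=\sqrt\eta\,\tilde x$. The loop becomes

$$\dot{\tilde x}=A\tilde x-bh^Tz,\qquad \dot z=F_\eta z+\eta h(c^T\tilde x-dh^Tz),$$

so its monodromy matrix is analytic in $\eta$. At $\eta=0$ this matrix is block triangular, with the plant monodromy and $I$ on the diagonal. Its eigenvalue $1$ is therefore semisimple. The eigenvectors are $(X\zeta,\zeta)$, where $X\zeta$ is the initial state of the periodic response to $u_\zeta$, and the spectral projection is $(\tilde x,z)\mapsto(Xz,z)$.

By variation of constants, the solution starting at $(X\zeta,\zeta)$ has

$$z(t_*+L)=\zeta+\eta(M+S)\zeta+O(\eta^2).$$

First-order perturbation of a semisimple eigenvalue, [17, Section II.2.3], gives a multiplier $1+\eta\lambda+o(\eta)$ for each eigenvalue $\lambda$ of $M+S$. □

Note that (7) satisfies (5) with equality.

**Lemma 3** (*a bank of resonators*). For a periodic plant, let $u=\sum_{k=1}^{\ell}\operatorname{Re}(u_ke^{\mathbf i\omega_kt})$, with $\ell\ge1$ and $\omega_k\in(2\pi/L)\mathbf Z$. Assume that

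$$\int\operatorname{Re}(u_ke^{\mathbf i\omega_kt})\,\mathcal Gu\,dt<0\quad\text{for every }k. \tag{8}$$

Then some fixed passive controller of order $2\ell$ produces a Floquet multiplier of modulus greater than one.

**Proof**: Let $y_k=\int e^{-\mathbf i\omega_kt}\mathcal Gu\,dt$. Condition (8) says that $\operatorname{Re}(y_k/u_k)<0$. Hence there are $h_k>0$ and real $\vartheta_k$ with $-h_k^2y_k/u_k=1-\mathbf i\vartheta_kL$. With $z_k\in\mathbf C=\mathbf R^2$, take

$$\dot z_k=\mathbf i(\omega_k+\eta\vartheta_k)z_k+\sqrt\eta\,h_ky,\qquad u=-\sqrt\eta\sum_kh_k\operatorname{Re}z_k .$$

This has the form (7). For $\zeta_k=-u_k/h_k$, the signal $u_\zeta$ is the given input, and

$$((M+S)\zeta)_k=h_ky_k+\mathbf i\vartheta_kL\zeta_k=\zeta_k .$$

Lemma 2 applies. □

Return now to (1). Let $\sigma_\tau$ be the $2\tau$-periodic law equal to $1$ on $[-\tau,0)$ and to $2$ on $[0,\tau)$, and let $\mathcal G_\tau$ be its periodic response operator. Let $\sigma_\infty$ equal $1$ for $t<0$ and $2$ for $t\ge0$. Responses under $\sigma_\infty$ start from rest at $-\infty$.

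**Lemma 4** (*slow periodic switching*). The following properties hold:

**(i)** For large $\tau$, the operator $\mathcal G_\tau$ is defined and has norm at most $C$ on $L^2(-\tau,\tau)$.

**(ii)** Let $u$ be a Schwartz function with response $y$ under $\sigma_\infty$, and let $u_\tau=\sum_{k\in\mathbf Z}u(\cdot+2k\tau)$. Then $y\in L^1(\mathbf R)$ and $\|\mathcal G_\tau u_\tau-y\|_{L^1(-\tau,\tau)}\to0$ as $\tau\to\infty$.

**Proof**: Since $A_1,A_2$ are Hurwitz, the transition matrices over a time $s$ are bounded by $Ce^{-s/C}$, uniformly for large $\tau\le\infty$. Young's inequality gives (i) and $y\in L^1$.

Let $x$ be the state response under $\sigma_\infty$, and let $e$ be the periodic state response minus $x$. On $[-\tau,\tau]$, $e$ solves the state equation with input $u_\tau-u$, whose $L^1$ norm tends to zero. Moreover, $e(\tau)-e(-\tau)=x(-\tau)-x(\tau)\to0$. Since the monodromy tends to zero, $e(-\tau)\to0$. Hence $\|e\|_{L^1(-\tau,\tau)}\to0$, which proves (ii). □

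The last lemma shows that $O(\sqrt\tau)$ harmonics can carry a damped complex amplitude across an interval of length $\tau$ almost without loss, although none of them supplies net energy. Put $\langle f,g\rangle=\operatorname{Re}\int_0^\tau\bar fg$, and let $J$ denote complex conjugation.

**Lemma 5** (*transport of an amplitude*). Let $a,\tau>0$, $\lambda\in\mathbf R$, $\ell\ge2$ and

$$e_k(s)=\mathbf i\,e^{\mathbf i(\lambda+k\pi/\tau)(s-\tau/2)},\qquad |k|\le\ell .$$

For each $K\ge0$ and each $\Psi(0)\in\mathbf C$, the problem

$$\dot\Psi+a\Psi=\sum_k\gamma_ke_k,\qquad\gamma_k=-K\langle e_k,\Psi\rangle \tag{9}$$

has a unique solution on $[0,\tau]$. The real-linear map $\Theta(K):\Psi(0)\mapsto\Psi(\tau)$ is continuous in $K$, satisfies $\Theta(0)=e^{-a\tau}I$, and

$$\limsup_{K\to\infty}\|\Theta(K)-J\|\le\frac{2\sqrt{a\tau/\pi}}{\ell-1}. \tag{10}$$

**Proof**: Every solution satisfies

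$$\tfrac12|\Psi(\tau)|^2+a\|\Psi\|^2+K\sum_k\langle e_k,\Psi\rangle^2=\tfrac12|\Psi(0)|^2. \tag{11}$$

Problem (9) is a square linear system for the real numbers $\gamma_k$, and (11) shows that it is nonsingular. This gives existence, uniqueness and continuity. The value of $\Theta(0)$ is immediate.

Take $|\Psi(0)|=1$. The map $f^\#(s)=\overline{f(\tau-s)}$ is an isometric involution which anticommutes with differentiation. Call $f$ even if $f^\#=f$ and odd if $f^\#=-f$. Even and odd functions are orthogonal, each $e_k$ is odd, and each $\mathbf ie_k$ is even. Split $\Psi=E+O$ into its even and odd parts. The even part of (9), the definition of $O$, and (11) give, respectively,

$$\dot O=-aE,\qquad \Psi(\tau)-\overline{\Psi(0)}=2O(\tau),\qquad\|E\|\le(2a)^{-1/2}.$$

Also $\int_0^\tau\bar e_kO=\langle e_k,\Psi\rangle$, which by (11) has modulus at most $(2K)^{-1/2}$.

Let $Q$ lie in the complex span of the $e_k$, with $Q(0)=0$ and $Q(\tau)=1$. Then $\dot Q$ lies in the same span, and

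$$|O(\tau)|=\Big|\int_0^\tau\overline{\dot Q}\,O-a\int_0^\tau\bar QE\Big|\le o(1)+\sqrt{a/2}\,\|Q\| \tag{12}$$

as $K\to\infty$, uniformly in $\Psi(0)$.

It remains to choose $Q$. With the Legendre polynomials $\mathsf L_k$, put

$$P(x)=(\ell-1)^{-2}\sum_{k=0}^{\ell-2}(2k+1)\mathsf L_k(1-2x).$$

Then $P(0)=1$ and $\int_0^1P^2=(\ell-1)^{-2}$. With $\phi=\pi s/\tau$, the function

$$Q(s)=\tfrac12e^{\mathbf i\lambda(s-\tau)}\cos\phi\,(\cos\phi-1)P(\sin\phi)$$

lies in the required span and has the required end values. Moreover,

$$\|Q\|^2\le\frac\tau\pi\int_0^\pi|\cos\phi|\,P(\sin\phi)^2d\phi=\frac{2\tau}{\pi(\ell-1)^2}.$$

Substitution in (12) gives (10). □

## 4. Asymptotic hyperstability and the order of the controller

We begin with residence times that suffice. Property (ii) below is the passivity counterpart of Hespanha's separation condition, [4]. It is included because its proof also leads to Property (iii).

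**Theorem 1**. Under the assumptions of Section 2, the following properties hold:

**(i)** $T_{\rm syn}(m)\le4(\mu-1)(n+m)^2/\alpha$.

**(ii)** If $\rho<1$, then $T_{\rm free}(m)\le C$ for all $m$.

**(iii)** If $\rho=1$, then $T_{\rm syn}(m)\le C(n+m)$.

**(iv)** Assume either that (a) all $d_i>0$, or that (b) all $d_i=0$ and $c_i^Tb_i$ is independent of $i$. Then $T_{\rm fix}(m)\le C(n+m)$.

**Proof**: (i) Let $W=V_\sigma(x)+\frac12|z|^2$. By (3) and (5), $\dot W\le-D_\sigma\le-\alpha V_\sigma$ between switches. On each such interval the loop is time-invariant, and this inequality places its spectrum in the closed left half-plane. Apply Lemma 1(i) to $P_i^{1/2}x$. At a switch $t_k$ out of parameterization $i$, the increase of $W$ is at most

$$(\mu-1)V_i(x(t_k))\le\frac{4(\mu-1)N^2}{T}\int_{t_k-T}^{t_k}V_i .$$

These intervals do not overlap, so

$$W(t)+\big(\alpha-4(\mu-1)N^2/T\big)\int_0^tV_\sigma\le W(0).$$

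This proves (6) whenever the coefficient of the integral is positive.

(ii) Choose $\varepsilon>0$ with $\varepsilon V_i^+\le\frac\alpha2V_i$ for all $i$. Put

$$\theta(t)=\exp\big(-\varepsilon\max\{0,\,T/2-\operatorname{dist}(t,STI)\}\big),\qquad\theta_0=e^{-\varepsilon T/2},$$

$$\widetilde W=\tfrac12|z|^2+\theta V_\sigma+(1-\theta)V_\sigma^{\mp}.$$

Here $V^-$ is used during the time $T/2$ after a switching instant, and $V^+$ during the time $T/2$ before one. Elsewhere $\theta=1$. Since $|\dot\theta|\le\varepsilon\theta$ and $|V_i-V_i^\mp|\le V_i^+$, we have

$$\frac{d\widetilde W}{dt}\le-\frac\alpha2\,\theta V_\sigma \tag{13}$$

between switches. At a switch from $i$ to $j$, the jump of $\widetilde W$ is

$$\theta_0(V_j-V_i)+(1-\theta_0)(V_j^--V_i^+)\le\theta_0(\mu-1)V_i-(1-\theta_0)(1-\rho)V_i^+. \tag{14}$$

If $\rho<1$, this is nonpositive for all $T$ beyond a bound depending only on the plant. Since $\theta\ge\theta_0$, (6) follows.

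(iii) Keep the same function $\widetilde W$. On $I_k=[t_k-T/2,\,t_k-T/8]$ we have $\theta\ge\theta_0e^{\varepsilon T/8}$. By Lemma 1(iii), the jump (14) is at most

$$16(\mu-1)\frac NT(6e)^{2N}e^{-\varepsilon T/8}\int_{I_k}\theta V_i .$$

For $T\ge CN$ with $C$ large, the coefficient is at most $\alpha/4$. The jumps then consume at most half of the dissipation in (13), and (6) follows.

(iv) The idea is to continue the motion past a switch, so that the interior estimate of Lemma 1 becomes available. Put $w=(x,u)$ in case (a) and $w=x$ in case (b). In both cases $D_i\ge C^{-1}|w|^2$.

Consider a switch from $i$ to $j$, and shift time so that it occurs at $0$. Let $(\tilde x,\tilde z,\tilde u,\tilde y)$ be the motion on $[-T,T]$ obtained by omitting this switch. Put $R=I$ in case (a) and $R=b_ic_j^T/(c_j^Tb_j)$ in case (b). In case (b), equality of the gains gives $Rb_j=b_i$ and $c_i^TR=c_j^T$. On $[0,T)$, the differences $e=\tilde x-Rx$ and $v=\tilde u-u$ satisfy

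$$\dot e=A_ie+b_iv+r_1,\qquad\tilde y-y=c_i^Te+d_iv+r_2,$$

where

$$r_1=(A_iR-RA_j)x+(b_i-Rb_j)u,\qquad r_2=(c_i^TR-c_j^T)x+(d_i-d_j)u .$$

Thus $|r_1|+|r_2|\le C|w|$, and $r_2=0$ in case (b). The controller is linear and fixed, so (5) applies to the difference of the two motions. Hence

$$\frac d{dt}\Big(V_i(e)+\tfrac12|\tilde z-z|^2\Big)\le-D_i(e,v)+e^TP_ir_1-vr_2\le-C^{-1}|e|^2+C|w|^2 .$$

Since $|e(0)|\le C|x(0)|$ and $\tilde z(0)=z(0)$, integration gives $\int_0^T|\tilde x|^2\le C\big(|x(0)|^2+\int_0^T|w|^2\big)$. Also $\tilde x=x$ on $[-T,0]$. Lemma 1(ii), applied to $\tilde x$, now gives

$$|x(0)|^2\le\frac{CN}T\Big(|x(0)|^2+\int_{-T}^T|w|^2\Big).$$

When $T/N$ is large, the first term on the right can be absorbed. In the original time,

$$|x(t_k)|^2\le\frac{CN}T\int_{t_k-T}^{t_k+T}|w|^2,\qquad k\ge1. \tag{15}$$

Fix $t$ and delete all switches after $t$, which does not affect the motion up to $t$. Put $\Sigma=\sum_{0<t_k\le t}|x(t_k)|^2$. For every $s\ge0$,

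$$W(s)+C^{-1}\int_0^s|w|^2\le W(0)+C\Sigma . \tag{16}$$

Almost every instant lies in at most two of the windows in (15). Taking $s=t+T$ therefore gives $\Sigma\le(CN/T)(W(0)+\Sigma)$. When $T/N$ is large enough, $\Sigma\le W(0)$. Then (16) with $s=t$ proves (6). □

The next result shows that the quadratic order in Theorem 1(i) is attained by every plant with $\rho>1$.

**Theorem 2**. Under the assumptions of Section 2, the following properties hold:

**(i)** If $\rho>1$, then $T_{\rm free}(1)=\infty$.

**(ii)** $T_{\rm syn}(m)\asymp m^2$ if and only if $\rho>1$. The lower bound needs only two controller parameterizations, with $\sigma_0=\sigma$ periodic.

**Proof**: Let $\rho>1$. After relabelling, $V_2^-(x_*)>V_1^+(x_*)$ for some $x_*$. Joining nearly optimal inputs for these two quantities gives a compactly supported $u_*$ whose response $y_*$ under $\sigma_\infty$ satisfies $\int u_*y_*<0$. By continuity in $L^2$, we may take $u_*$ smooth. By Lemma 4, there is $\delta>0$ such that, for all large $\tau$,

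$$\|u-u_*\|_{L^2(-\tau,\tau)}<\delta\quad\Longrightarrow\quad\int_{-\tau}^\tau u\,\mathcal G_\tau u<0 . \tag{17}$$

(i) Choose a step function $u$ as in (17). Apply Lemma 2 with $m=1$, $F_\eta=0$ and $h=-u$. Then $S=0$ and $M>0$. Thus the plant is destabilized under $\sigma_\tau$ for every large $\tau$.

(ii) If $\rho\le1$, Theorem 1 excludes quadratic growth. For $\rho>1$, it suffices to destabilize the plant under $\sigma_\tau$ with a synchronous controller of order at most $C\sqrt\tau$, for every large $\tau$.

Let $a_k$ be the coefficients of $u_*$ in the orthonormal Legendre basis of $L^2(0,\tau)$. Legendre's differential equation gives

$$\sum_kk(k+1)a_k^2=\int_0^\tau t(\tau-t)\,\dot u_*^2\,dt\le C\tau .$$

The same estimate holds on $(-\tau,0)$. So, for some integer $1\le\ell\le C\sqrt\tau$, the function $u_*$ is within $\delta/4$ in $L^2$ of a polynomial of degree at most $2\ell$ on each half of the period.

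As in the proof of [11, Theorem 2.6], we replace polynomials by harmonics of low frequency. For $0\le r\le2\ell$,

$$t^r=\lim_{\nu\to0}\Big(\frac2\nu\sin\frac{\nu t}2\Big)^r\Big(\cos\frac{\nu t}2\Big)^{2\ell-r}$$

uniformly on $[-\tau,\tau]$. The expression on the right is a trigonometric polynomial of degree at most $\ell$ in $\nu t$. Hence we can choose $0<\nu<\pi/(\ell\tau)$ and an input $u$ as in (17) which is such a trigonometric polynomial on each half.

Let $F$ be a real skew-symmetric matrix of order $2\ell+1$ with eigenvalues $\mathbf ik\nu$, $|k|\le\ell$, and let $\zeta$ be a cyclic unit vector. For a skew-symmetric $S$ still to be chosen, put

$$F_\eta=F\ \text{ on }[-\tau,0),\qquad F_\eta=\tau^{-1}\log\big(e^{\eta S}e^{-F\tau}\big)\ \text{ on }[0,\tau).$$

Since $\|F\|\tau<\pi$, the principal logarithm is real, skew-symmetric and analytic for small $\eta$. With $t_*=-\tau$, we have $Z_0(t)=e^{F(\tau-|t|)}$ and $Z_\eta(\tau)=e^{\eta S}$.

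Because $\zeta$ is cyclic, a constant value of $h$ can be chosen on each half so that $u_\zeta=u$. The matrix $M$ of Lemma 2 does not depend on $S$, and $\zeta^TM\zeta>0$ by (17). Choose

$$S=\zeta(M\zeta)^T-(M\zeta)\zeta^T .$$

Then $(M+S)\zeta=(\zeta^TM\zeta)\zeta$, and Lemma 2 completes the proof. □

It remains to obtain lower bounds with a controller that does not switch.

**Theorem 3**. In addition to the assumptions of Section 2, let $d_1=d_2=0$, and put $\beta_i=(c_i^Tb_i)^{1/2}$ for $i=1,2$. The following properties hold:

**(i)** If $\beta_1=\beta_2$ and $c_2^Tb_1>\beta_1\beta_2$, then $\rho>1$ and $T_{\rm fix}(m)\ge m/C$ for all large $m$. Both conclusions persist for all plants of Section 2 whose first two parameterizations are sufficiently close to the given ones, including those with small positive feedthroughs.

**(ii)** If $\beta_1\ne\beta_2$ and $c_2^Tb_1>\beta_1\beta_2>c_1^Tb_2$, then $T_{\rm fix}(m)\asymp m^2$.

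**Proof**: When $d_i=0$, (3) forces $P_ib_i=c_i$. In particular, $\beta_i>0$.

(i) Take a nonzero even smooth function $\chi\ge0$ supported in $1\le|\omega|\le2$. Its inverse Fourier transform $U$ is a real even Schwartz function with $U(0)>0$. Apply $u(t)=\frac d{dt}U(\Omega t)$ under $\sigma_\infty$. The state is

$$x(t)=b_{\sigma(t)}U(\Omega t)+\mathbf 1_{t\ge0}\,e^{A_2t}(b_1-b_2)U(0)+e(t),$$

where $e$ is continuous and $\dot e=A_\sigma e+A_\sigma b_\sigma U(\Omega t)$. The forcing term has $L^1$ norm $O(1/\Omega)$. Hence $\|e\|_\infty$, $\|e\|_1$ and $\|\dot e\|_1$ are $O(1/\Omega)$, and so is the total variation of $c_\sigma^Te$. The first term of $x$ contributes $\beta_1^2U(\Omega t)$ to $y$, and this has a real Fourier transform. Therefore, uniformly for $\Omega\le\omega\le2\Omega$,

$$\omega\operatorname{Im}\hat y(\omega)=-(c_2^Tb_1-\beta_2^2)\,U(0)+O(1/\Omega).$$

Fix $\Omega$ so large that

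$$\max_{\Omega\le\omega\le2\Omega}\operatorname{Im}\hat y(\omega)<0 . \tag{18}$$

For this input, $y$ depends continuously in $L^1$ on the two parameterizations, so (18) persists under small perturbations. The rest of the argument uses only (18).

For $\omega>0$, $\hat u(\omega)$ is a nonnegative multiple of $\mathbf i$, and it vanishes outside $[\Omega,2\Omega]$. Parseval's theorem and the dissipation inequalities give

$$0>\int uy\ge V_1^+(x(0))-V_2^-(x(0)),$$

so $\rho>1$. By Poisson's formula, the periodization of $u$ is

$$u_\tau(t)=\tau^{-1}\sum_{k\ge1}\operatorname{Re}\big(\hat u(\omega_k)e^{\mathbf i\omega_kt}\big),\qquad\omega_k=k\pi/\tau .$$

For large $\tau$ it has between $1$ and $\Omega\tau/\pi+1$ nonzero terms. By Lemma 4(ii),

$$\sup_k\Big|\int_{-\tau}^\tau e^{-\mathbf i\omega_kt}\,\mathcal G_\tau u_\tau\,dt-\hat y(\omega_k)\Big|\to0 .$$

Thus (18) implies (8) for every nonzero term. Lemma 3 gives a destabilizing fixed controller of order at most $2\Omega\tau/\pi+2$ for every large $\tau$. Property (i) follows.

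(ii) The upper bound is Theorem 1(i). For the lower bound, a high-gain integrator will make the two parameterizations oscillate at different frequencies. Each then interacts with its own bank of resonators, so that the switching of the plant selects the active part of a fixed controller.

*Step 1: coordinates.* Connect the integrator

$$\dot q=\Omega y,\qquad u=-\Omega q+v,$$

with new input $v$. In parameterization $i$, put

$$\xi=y/\beta_i,\qquad\psi=\xi+\mathbf iq,\qquad\Pi_i=I-b_ic_i^T/\beta_i^2,\qquad w=\Pi_ix\in\ker c_i^T .$$

Then $x=b_i\xi/\beta_i+w$, and

$$\dot\psi=\mathbf i\Omega\beta_i\psi-2a_i\xi+\beta_i^{-1}c_i^TA_iw+\beta_iv,\qquad\dot w=H_iw+\beta_i^{-1}\Pi_iA_ib_i\,\xi . \tag{19}$$

Here $2a_i=-c_i^TA_ib_i/\beta_i^2$, and $H_i$ is the restriction of $\Pi_iA_i$ to $\ker c_i^T$. From $P_ib_i=c_i$ and (3), we get $a_i>0$ and $w^TP_iH_iw=w^TP_iA_iw<0$ for $w\ne0$. So $H_i$ is Hurwitz.

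A switch from $i$ to $j$ changes these coordinates by the linear map

$$\mathcal R_{ij}(\xi,q,w)=\big(r_{ij}\xi+c_j^Tw/\beta_j,\ q,\ \Pi_j(b_i\xi/\beta_i+w)\big),\qquad r_{ij}=\frac{c_j^Tb_i}{\beta_i\beta_j}.$$

This map is independent of $\Omega$. By hypothesis, $r_{12}>1>r_{21}$.

*Step 2: a limiting periodic motion.* Let $\lambda_1,\lambda_2$ be real. Let $e_{ik}$ and $\Theta_i(K)$ be given by Lemma 5 with $(a,\lambda)=(a_i,\lambda_i)$. Define a real-linear map of $(\psi,w)$ by

$$\Phi(K)=\mathcal R_{21}\operatorname{diag}\big(\mathbf i\Theta_2(K),e^{H_2\tau}\big)\,\mathcal R_{12}\operatorname{diag}\big(\mathbf i\Theta_1(K),e^{H_1\tau}\big).$$

For large $\tau$ we have $\|\Phi(0)\|<1$, so $\det(I-\Phi(0))>0$.

The map $\mathbf iJ$ interchanges $\xi$ and $q$. If each $\Theta_i$ is replaced by $J$ and each $e^{H_i\tau}$ by $0$, the resulting map ignores $w$ and has $(\xi,q)$-components $(r_{21}\xi,\,r_{12}q)$. For this map,

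$$\det(I-\Phi)=(1-r_{21})(1-r_{12})<0 .$$

The sign persists when $\|\Theta_i-J\|$ and $\|e^{H_i\tau}\|$ are below a constant depending only on the plant. By (10), for every large $\tau$ there is $\ell\le C\sqrt\tau$, independent of $\lambda_1,\lambda_2$, such that $\det(I-\Phi(K))<0$ for large $K$. Fix such $\tau$ and $\ell$.

By continuity, $\Phi(K)$ has a nonzero fixed vector for some $K>0$. Let $\Psi_i$ and $\gamma_{ik}$ be the corresponding solutions and coefficients in (9). Some $\gamma_{ik}$ is nonzero, since otherwise $\Phi(0)$ would fix the same vector. For each nonzero coefficient,

$$\gamma_{ik}\langle e_{ik},\Psi_i\rangle=-\gamma_{ik}^2/K<0 . \tag{20}$$

*Step 3: the switching law and the input.* Choose $\tau_i\in[\tau,\,\tau+2\pi/(\Omega\beta_i))$ with $e^{\mathbf i\Omega\beta_i\tau_i}=\mathbf i$. Alternate parameterizations $1$ and $2$ with these durations. The period is $L=\tau_1+\tau_2$, and the two intervals start at $s_1=0$ and $s_2=\tau_1$. Put

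$$\omega_{ik}=\frac{2\pi}L\Big(\Big\lceil\frac{\Omega\beta_iL}{2\pi}\Big\rceil+k\Big),\qquad|k|\le\ell .$$

Along a suitable sequence $\Omega\to\infty$, we have $\omega_{ik}-\Omega\beta_i\to\lambda_i+k\pi/\tau$ for some $\lambda_i\in[0,\pi/\tau]$. Apply Step 2 with these $\lambda_i$, and use the $L$-periodic input

$$v=\sum_{i,k}v_{ik},\qquad v_{ik}(t)=\frac{2\gamma_{ik}}{\beta_i}\operatorname{Re}\big(e_{ik}(0)\,e^{\mathbf i\omega_{ik}(t-s_i)}\big).$$

*Step 4: averaging.* On the $i$-th interval, put $s=t-s_i$ and $\Psi=e^{-\mathbf i\Omega\beta_is}\psi$. Equations (19) become

$$\dot\Psi=-a_i\Psi+\sum_k\gamma_{ik}e_{ik},\qquad\dot w=H_iw, \tag{21}$$

plus a forcing term that tends uniformly to zero and finitely many oscillating terms. The latter are affine in $(\Psi,\bar\Psi,w)$ and have bounded coefficients. Up to sign and bounded errors, their frequencies are $\Omega\beta_i$, $2\Omega\beta_i$ and $\Omega(\beta_1\pm\beta_2)$. All of these diverge, because $\beta_1\ne\beta_2$. Integration by parts and Gronwall's inequality show that solutions converge to those of (21), uniformly on the interval and for bounded initial data.

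Consequently, the affine period map of the forced system converges to that of (21) joined by the maps $\mathcal R_{ij}\operatorname{diag}(\mathbf i,I)$. The linear part of this limit is the contraction $\Phi(0)$, and its unique fixed point is the one found in Step 2. So, for large $\Omega$ in the sequence, the plant with its integrator is a periodic plant in the sense of Lemma 3. On the $i$-th interval, the variable $\Psi$ of its periodic response converges uniformly to $\Psi_i$.

On that interval, $y=\beta_i\operatorname{Re}(e^{\mathbf i\Omega\beta_is}\Psi)$. The Riemann-Lebesgue lemma now gives

$$\int_0^Lv_{ik}\,y\,dt\longrightarrow\gamma_{ik}\langle e_{ik},\Psi_i\rangle .$$

The other interval contributes nothing in the limit, again because $\beta_1\ne\beta_2$. By (20), condition (8) holds for all nonzero $v_{ik}$ when $\Omega$ is large.

Lemma 3 supplies at most $2(2\ell+1)$ resonators. In parallel with the integrator, they form a fixed passive controller of order at most $8\ell+5\le C\sqrt\tau$. It destabilizes the plant under a law with residence time $\tau$. Since $\tau$ was any large number, Property (ii) follows. □

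**Corollary 1**. Under the assumptions of Section 2, let $d_i=0$, $b_i=\lambda_ib$ and $c_i=\nu_ic$, with gains $\lambda_i,\nu_i>0$. Assume that some $P>0$ satisfies $Pb=c$ and $A_i^TP+PA_i<0$ for all $i$. This is automatic if $n=1$ or if all $A_i$ coincide. The following properties hold:

**(i)** If the ratios $\nu_i/\lambda_i$ all agree, then $T_{\rm fix}(m)=0$.

**(ii)** If the ratios do not all agree but the products $\lambda_i\nu_i$ do, then $T_{\rm fix}(m)\asymp m$.

**(iii)** If neither the ratios nor the products all agree, then $T_{\rm fix}(m)\asymp m^2$.

**Proof**: One may take $P_i=(\nu_i/\lambda_i)P$ in (3). In case (i), $\mu=1$ and Theorem 1(i) applies. In the other cases, note that

$$\beta_i^2=\lambda_i\nu_i\,c^Tb,\qquad\frac{c_j^Tb_i}{\beta_i\beta_j}=\Big(\frac{\nu_j/\lambda_j}{\nu_i/\lambda_i}\Big)^{1/2}.$$

Property (ii) follows, after relabelling, from Theorems 1(iv) and 3(i). For (iii), take two parameterizations with different ratios. If their products agree, take a third with a different product; its ratio differs from at least one of theirs. So some pair differs in both quantities, and Theorem 3(ii) applies to that pair. □

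**Corollary 2**. For every $n$ there is a nonempty open set of plants with two parameterizations and positive feedthroughs for which

$$T_{\rm fix}(m)\asymp m,\qquad T_{\rm syn}(m)\asymp m^2,\qquad T_{\rm free}(1)=\infty .$$

**Proof**: Take a minimal strictly positive real $(A,b,c,0)$ of order $n$, and pair it with $(A,b/2,2c,0)$. This pair satisfies Theorem 3(i). Add small positive feedthroughs, for which the assumptions of Section 2 are open conditions. Theorems 1(iv), 2 and 3(i) apply to all nearby plants. □

**Example**. Let $n=1$, $A_1=A_2=-1$, $d_1=d_2=0$ and $(b_1,c_1)=(1,1)$. The results above give:

| $(b_2,c_2)$ | $G_2(s)$ | $T_{\rm fix}(m)$ | $T_{\rm syn}(m)$ |
|---|---|---|---|
| $(2,2)$ | $4/(s+1)$ | $0$ | $0$ |
| $(1/2,2)$ | $1/(s+1)$ | $\asymp m$ | $\asymp m^2$ |
| $(1,4)$ | $4/(s+1)$ | $\asymp m^2$ | $\asymp m^2$ |

The first and third plants have the same transfer functions and the same matrices of dynamics, so these data cannot decide hyperstability. The last two plants have unbounded motions satisfying Popov's inequality under arbitrarily slow switching. Hence, if that inequality is imposed only along the motion, as in [1, equation (4)], the conditions of [1, Theorem 3] are not sufficient. The energy computation in [1, equation (6)] omits the state carried across each switch. Theorem 1 restores a residence-time guarantee for passive linear controllers once their order is bounded.
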